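# Matrix-Vector Complexity of the Inexact Levenberg-Marquardt Method under Local Error Bound Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

The inexact Levenberg-Marquardt method (ILMM) converges superlinearly under a local error bound if its linear systems are solved accurately enough. We determine how many Jacobian-vector products this accuracy costs. We assume a Lipschitz continuous Jacobian and exact arithmetic, and take the worst case over all dimensions.

Let $\varepsilon=\|F(x)\|$, let the regularization parameter be $\mu=\varepsilon^\delta$, and let the residual tolerance be $\nu\mu\varepsilon$. For $0<\delta<2$ and $\nu=\varepsilon^{\tau-1}$ with $\tau\ge1$, the cost is asymptotic to an explicit multiple of $\log(1/\varepsilon)$, except at isolated values of $\tau$ where the multiple jumps. For $\delta=2$ and any $\nu$ that tends to zero at most polynomially fast, it is asymptotic to an explicit multiple of $\log(1/\varepsilon)\log(1/\nu)$. The lower bounds hold for all randomized solvers, already on quadratic mappings, and the minimum residual method attains them.

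We also show that, under the residual condition of Dan's quadratic convergence theorem, every deterministic implementation based on products with the current Jacobian needs order $\log^2(1/\zeta)$ products in the worst case to reach $\|F(x)\|\le\zeta$.

## 1 Introduction

Let $F:\Re^n\to\Re^m$ be continuously differentiable. Our subject is the work needed to solve

$$F(x)=0 \tag{1.1}$$

when the problem is so large that the Jacobian is used only through products with vectors.

At a point $x$, write $\varepsilon=\|F(x)\|$, $J=F'(x)$ and $g=J^TF(x)$. The Levenberg-Marquardt step is the solution $\hat d$ of

$$Ad=-g,\qquad A=J^TJ+\mu I,\qquad \mu=\varepsilon^\delta, \tag{1.2}$$

where $0<\delta\le2$. Yamashita and Fukushima [16] proved quadratic convergence for $\delta=2$ with a local error bound in place of nonsingularity. Fan and Yuan [9] extended this to $1\le\delta\le2$.

The ILMM accepts any $d$ whose residual $r=Ad+g$ satisfies

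$$\frac{\|r\|}{\mu}\le\nu(\varepsilon)\,\varepsilon \tag{1.3}$$

for a prescribed function $\nu$. Dan [5] (see also [6]) proved superlinear convergence when $\nu(\varepsilon)\to0$, and quadratic convergence when $\delta=2$ and $\nu(\varepsilon)=O(\varepsilon)$. The implementation in [5] uses the conjugate gradient method (CGM), with $\nu$ of order $\varepsilon^{\tau-1}$ for some $\tau>1$. Later papers allow larger residuals [8, 10] or weaker error bounds [15]. Their convergence rates refer to outer iterations, and the recent lower bounds in [17] count linearizations.

It is natural to ask whether these rates can be strengthened to bounds on the work. If the Jacobian has full column rank at the solution, then $O(\log(1/\varepsilon))$ products suffice for (1.3), whatever $\delta$ and $\tau$ are. Under an error bound alone, the condition number of $A$ can have order $\varepsilon^{-\delta}$, and the usual estimate for the CGM gives only $O(\varepsilon^{-\delta/2}\log(1/\varepsilon))$.

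We find the true worst-case cost, including its leading constant. Let $c$ be the error bound constant, $L$ a bound on $\|F'\|$, and $K$ a Lipschitz constant of $F'$. Put

$$\kappa_1=\sqrt{1+K^2/c^2},\qquad \kappa_2=L/c,\qquad \Gamma_i=2\Big/\log\frac{\kappa_i+1}{\kappa_i-1}.$$

Thus $\Gamma_i$ is close to $\kappa_i$ when $\kappa_i$ is large. Suppose that $\delta<2$, that $\nu=\varepsilon^{\tau-1}$ with $\tau\ge1$, and that $(\tau-1)/(2-\delta)$ is not a positive integer. Then the optimal number of products for (1.3), in the worst case over all dimensions, is asymptotic to

$$\Gamma_2\left(\tau-1+\delta+\delta\left\lfloor\frac{\tau-1}{2-\delta}\right\rfloor\right)\log\frac1\varepsilon. \tag{1.4}$$

If $\delta=2$ and $\nu=\varepsilon^{\tau-1+o(1)}$ tends to zero, however slowly, it is asymptotic to

$$\Gamma_1\Gamma_2\,\log\frac1\varepsilon\,\log\frac1\nu. \tag{1.5}$$

The extra factor in (1.5) also appears in the cost of a whole run, even for deterministic solvers that reuse everything they have computed. Hence, for $\delta=2$, the rates in [5] cannot be strengthened to even a dimension-independent linear rate per product.

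The closest work comes from linear algebra and quadratic optimization. Lower bounds of order $\kappa\log(1/\varepsilon)$ for linear equations with condition number $\kappa$ are due to Nemirovsky [12]; see [7] for a recent treatment. Products of Chebyshev polynomials are a classical tool for clustered spectra [1]. Kelner et al. [11] give lower bounds for deterministic first-order methods in which the costs of separated eigenvalue clusters multiply, and this is the mechanism behind (1.5). Rebjock and Boumal [14] show that a suitably truncated CGM is hardly affected by the small eigenvalues near nonisolated minimizers. Our results locate the transition between these two behaviors for the ILMM, and give the exact constants against randomized solvers.

Section 2 defines the model and proves the upper bounds. Section 3 proves the matching lower bounds. Section 4 treats whole runs, and Section 5 discusses consequences and remaining questions.

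## 2 Upper Bounds

Fix constants $0<c<L$, $K>0$ and $0<b\le(L-c)/K$. The restriction on $b$ can always be met by shrinking a neighborhood. Let $X^*$ be the solution set of (1.1), and let $B(x^*,b)$ be the closed ball with center $x^*$ and radius $b$.

**Assumption 2.1**

(i) The point $x^*$ solves (1.1).

(ii) For all $x,y\in B(x^*,b)$, we have $\|F'(x)\|\le L$ and $\|F'(x)-F'(y)\|\le K\|x-y\|$.

(iii) For all $x\in B(x^*,b)$, we have $c\operatorname{dist}(x,X^*)\le\|F(x)\|$.

These conditions imply Assumption 2.1 of [5]. They also make $\|F(x)\|$ comparable to $\operatorname{dist}(x,X^*)$ near $x^*$. For this reason the residual conditions of [5], which are stated with the distance, can be written in the form (1.3).

**Assumption 2.2** *We have $0<\delta\le2$. The function $\nu:(0,1)\to(0,1]$ is nondecreasing, and $\nu(\varepsilon)=\varepsilon^{\tau-1+o(1)}$ as $\varepsilon\to0$ for some $\tau\ge1$.*

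The case $\tau=1$ includes constant and slowly decaying functions $\nu$. Besides (1.3), we consider the condition

$$\|d-\hat d\|\le\nu(\varepsilon)\,\varepsilon. \tag{2.1}$$

It is weaker than (1.3), because $d-\hat d=A^{-1}r$. The local analysis in [5] uses (1.3) only through (2.1).

A *solver* receives $x$ and $F(x)$, requests products $Jv$ or $J^Tv$ for vectors of its choice, and returns $d$. It may know all constants, adapt its requests, use random numbers, and perform any measurable computation at no cost.

Let $N_R(\varepsilon)$ be the least $N$ with the following property. Some solver using at most $N$ products achieves (1.3) with probability at least $1/2$, for all $n$ and $m$, all $F$ satisfying Assumption 2.1, and all $x\in B(x^*,b/3)$ with $\|F(x)\|=\varepsilon$. Define $N_S(\varepsilon)$ in the same way for (2.1).

We write $\Lambda=\log(1/\varepsilon)$. Constants denoted by $C$, and the terms $O(\cdot)$ and $o(\cdot)$, never depend on $F$, $x$ or the dimensions.

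We begin with the structure of (1.2). The splitting below goes back to Fan and Yuan [9], and the behavior of $F'$ on $X^*$ was studied by Behling and Iusem [2]. We give a proof because the precise constants matter here.

**Lemma 2.1** *Let Assumption 2.1 hold, let $x\in B(x^*,b/3)$, and let $\varepsilon=\|F(x)\|>0$ be sufficiently small. Then the eigenvalues of $A$ lie in the disjoint intervals*

$$I_1=[\mu,\ \mu+K^2\varepsilon^2/c^2],\qquad I_2=[\mu+(c-K\varepsilon/c)^2,\ \mu+L^2].$$

*The corresponding components of $g=g_1+g_2$ satisfy*

$$\|g_1\|\le\frac{3K^2}{2c^3}\varepsilon^3,\qquad \|g_2\|\le L\varepsilon.$$

*Moreover, $\|g\|\ge c\varepsilon/2$.*

**Proof:** Let $\bar x$ be a solution nearest to $x$, and put $h=x-\bar x$. Then $\bar x\in B(x^*,2b/3)$ and

$$F(x)=Jh+w,\qquad \|h\|\le\frac\varepsilon c,\qquad \|w\|\le\frac{K\varepsilon^2}{2c^2}. \tag{2.2}$$

Take a unit vector $v$ in the range of $F'(\bar x)^T$. For small $t>0$, let $x_t$ be a solution nearest to $\bar x+tv$. Since $\|x_t-\bar x\|\le2t$ and $F$ vanishes at both points, we have $\|F'(\bar x)(x_t-\bar x)\|\le2Kt^2$. Hence $v^T(x_t-\bar x)/t\to0$ as $t\to0$. The error bound gives

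$$\|F(\bar x+tv)\|\ge c\|\bar x+tv-x_t\|\ge c\left(t-v^T(x_t-\bar x)\right).$$

Dividing by $t$ and letting $t\to0$, we get $\|F'(\bar x)v\|\ge c$. So every nonzero singular value of $F'(\bar x)$ is at least $c$. Since $\|J-F'(\bar x)\|\le K\varepsilon/c$, Weyl's inequality for singular values gives the claim on the eigenvalues.

Let $P$ be the spectral projector of $A$ for $I_1$. Then $\|PJ^T\|\le K\varepsilon/c$ and $\|PJ^TJ\|\le(K\varepsilon/c)^2$. The bound on $g_1=PJ^TJh+PJ^Tw$ now follows from (2.2). The bound on $g_2$ follows from $\|J\|\le L$. Finally,

$$\|g\|\,\varepsilon/c\ge g^Th=F(x)^T(F(x)-w)\ge\varepsilon^2/2. \qquad\square$$

For an interval $I=[a,a']$ with $0<a<a'$, define

$$\omega(I)=\log\frac{\sqrt{a'}+\sqrt a}{\sqrt{a'}-\sqrt a},\qquad \xi_I(\lambda)=\frac{a+a'-2\lambda}{a'-a}.$$

The number $\omega(I)$ depends only on $a'/a$ and decreases as this ratio grows. Also, $\xi_I(0)=\cosh\omega(I)$.

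Let $T_k$ be the Chebyshev polynomial of degree $k$, and put $P_{k,I}=T_k(\xi_I)/\cosh(k\omega(I))$. This polynomial has all its roots in $I$, and

$$P_{k,I}(0)=1,\qquad |P_{k,I}|\le2e^{-k\omega(I)}\ \text{ on } I. \tag{2.3}$$

To handle both accuracy conditions at once, we set

$$\theta_1=\frac{\nu\mu}{\varepsilon^2},\qquad \theta_2=\begin{cases}\nu\mu&\text{for (1.3)},\\ \nu&\text{for (2.1)}.\end{cases} \tag{2.4}$$

These are the factors by which $g_1$ and $g_2$ must be reduced, up to constants.

**Theorem 2.1** *Let Assumption 2.2 hold, and let $\varepsilon\to0$.*

*(a) If $\delta<2$ and $\ell^*=\lfloor(\tau-1)/(2-\delta)\rfloor$, then*

$$N_R\le\Gamma_2\left(\tau-1+\delta+\delta\ell^*+o(1)\right)\Lambda,\qquad N_S\le\Gamma_2\left(\tau-1+\delta\ell^*+o(1)\right)\Lambda.$$

*(b) If $\delta=2$, then*

$$N_S\le N_R\le(\Gamma_1\Gamma_2+o(1))\,\Lambda\log(1/\nu)+O(\Lambda).$$

*The minimum residual method [13], applied to (1.2) from $d=0$, achieves the bounds on $N_R$. So does the CGM if $\delta<2$ or $\tau>1$.*

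**Proof:** Let $p(\lambda)=1+\lambda q(\lambda)$ have degree $j$. Then $d=q(A)g$ has residual $r=p(A)g$, and both can be computed with $2j+1$ products. With the same number of products, the minimum residual method finds a residual that is no larger.

Split $r=r_1+r_2$ as in Lemma 2.1. For small $\varepsilon$, we have $\|A^{-1}r\|\le\|r_1\|/\mu+4\|r_2\|/c^2$. Each accuracy condition therefore holds if

$$\|r_1\|\le\varepsilon^3\theta_1/C_0,\qquad \|r_2\|\le\varepsilon\theta_2/C_0, \tag{2.5}$$

where $C_0=\max\{2,8/c^2\}$.

Choose $p=P_{\ell,I_1}P_{k,I_2}$. On $I_1$ we have $|P_{k,I_2}|\le1$, since its roots lie to the right of $I_1$. On $I_2$, each factor $1-\lambda/\alpha$ of $P_{\ell,I_1}$ has absolute value at most $L^2/\mu$. By Lemma 2.1 and (2.3),

$$\|r_1\|\le C\varepsilon^3e^{-\ell\omega(I_1)},\qquad \|r_2\|\le2L\varepsilon\,(L^2/\mu)^\ell e^{-k\omega(I_2)}.$$

So (2.5) holds for

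$$\ell=\max\left\{0,\left\lceil\frac{\log(1/\theta_1)+C}{\omega(I_1)}\right\rceil\right\},\qquad k=\left\lceil\frac{\log(1/\theta_2)+\ell\log(L^2/\mu)+C}{\omega(I_2)}\right\rceil.$$

Since $\omega(I_2)\to2/\Gamma_2$, the number of products is at most

$$(\Gamma_2+o(1))\left(\log(1/\theta_2)+\ell\delta\Lambda\right)+O(1). \tag{2.6}$$

If $\delta<2$, then $\omega(I_1)=(2-\delta)\Lambda+O(1)$, and so

$$\frac{\log(1/\theta_1)+O(1)}{\omega(I_1)}\ \to\ \frac{\tau-1}{2-\delta}-1. \tag{2.7}$$

This limit is smaller than $\ell^*$. Hence $\ell\le\ell^*$ for small $\varepsilon$, and (2.6) gives (a).

If $\delta=2$, then $\theta_1=\nu$ and $\omega(I_1)=2/\Gamma_1$. Thus $\ell=\frac12\Gamma_1\log(1/\nu)+O(1)$. Since $\log(1/\theta_2)=O(\Lambda)$, (2.6) gives (b).

For the CGM we use a known comparison; see [4]. Its residuals $r^{(i)}=p_i(A)g$ are mutually orthogonal. If none of $r^{(0)},\dots,r^{(j)}$ vanishes, then $p_i$ has degree $i$ and $p_i(0)=1$. So $p=\sum_{i\le j}\beta_ip_i$ with $\sum\beta_i=1$, and

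$$\|p(A)g\|^2=\sum_{i\le j}\beta_i^2\|r^{(i)}\|^2\ge\frac{1}{j+1}\min_{i\le j}\|r^{(i)}\|^2.$$

Now construct $p$ with $\nu/\Lambda^2$ in place of $\nu$. Its degree is $j=O(\Lambda^2)$, so $\sqrt{j+1}\le\Lambda^2$ for small $\varepsilon$. Hence the CGM satisfies (1.3) within $j$ iterations. When $\delta<2$ or $\tau>1$, this change of $\nu$ affects only the $o(1)$ terms. □

## 3 Lower Bounds

We now show that no solver improves on Theorem 2.1. The proof has three steps. We bound residual polynomials from below, transfer that bound to arbitrary solvers, and realize the hard data by a quadratic mapping.

In this section, $I_1=[a_1,a_1']$ and $I_2=[a_2,a_2']$ denote general intervals of positive numbers. Fix an integer $j\ge1$ and put $M=j+1$. The *nodes* of an interval $I$ are the $M$ roots of $T_M(\xi_I)$. An affine map of intervals sends nodes to nodes. Let $\|p\|_I$ be the root mean square of $p$ over the nodes of $I$, and put

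$$\gamma(I)=\sqrt{(1-e^{-2\omega(I)})/2}.$$

**Lemma 3.1** *Suppose that $a_2\ge4ja_1'$. For every real polynomial $p$ of degree at most $j$ with $p(0)=1$, there is an integer $\ell\ge0$ such that*

$$\|p\|_{I_1}\ge\tfrac12\gamma(I_1)e^{-\ell\omega(I_1)},\qquad \|p\|_{I_2}\ge\gamma(I_2)e^{-j\omega(I_2)}\left(\frac{a_2}{4ja_1'}\right)^{\ell}.$$

**Proof:** First let $q=\sum_{i=0}^k\beta_iT_i(\xi_I)$ be real, with $k\le j$ and $q(0)=1$. Discrete orthogonality of the Chebyshev polynomials gives $\|q\|_I^2=\beta_0^2+\frac12\sum_{i\ge1}\beta_i^2$. By the Cauchy-Schwarz inequality,

$$1=q(0)^2\le\|q\|_I^2\left(1+2\sum_{i=1}^k\cosh^2(i\omega(I))\right)\le\|q\|_I^2\,\frac{2e^{2k\omega(I)}}{1-e^{-2\omega(I)}}.$$

That is,

$$\|q\|_I\ge\gamma(I)e^{-k\omega(I)}. \tag{3.1}$$

Write $p(\lambda)=\prod(1-\lambda/\alpha)$, where $\alpha$ runs over the complex roots, and put $R=2ja_1'$. Let $p_1$ collect the factors with $|\alpha|\le R$, and let $p_2$ collect the others. Both polynomials are real and equal $1$ at the origin. Let $\ell=\deg p_1$.

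On $I_1$ we have $|p_2|\ge(1-1/(2j))^j\ge1/2$. On $I_2$ we have $|p_1|\ge(a_2/R-1)^\ell\ge(a_2/(2R))^\ell$. It remains to apply (3.1) to $p_1$ on $I_1$ and to $p_2$ on $I_2$. □

Next we describe the hard data. Let

$$\Re^n=E_0\oplus E_1\oplus\dots\oplus E_{2M}$$

be an orthogonal decomposition with $\dim E_i=n_0:=16M(2j+1)$ for $i\ge1$. We call $E_1,\dots,E_M$ the first group and $E_{M+1},\dots,E_{2M}$ the second group. Let $\Sigma$ act on $E_i$ as multiplication by $\sigma_i>0$, and let $\varphi\in\Re^n$ have components $\varphi_i\in E_i$. We require the following.

(H1) The numbers $\lambda_i=\sigma_i^2+\mu$ of the first group are the nodes of $I_1$, those of the second group are the nodes of $I_2$, and $a_2\ge4ja_1'$.

(H2) For some $w_1,w_2>0$, we have $\sigma_i\|\varphi_i\|\ge w_1/\sqrt M$ in the first group and $\sigma_i\|\varphi_i\|\ge w_2/\sqrt M$ in the second.

Let $U$ and $V$ be independent and uniformly distributed among the orthogonal matrices that fix $E_0$ pointwise. We give the solver the data

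$$F(x)=U\varphi,\qquad J=U\Sigma V^T,$$

at a point $x$ that does not depend on $U$ or $V$. Let $r_1$ and $r_2$ be the components of $V^Tr$ in the two groups.

The idea of using a random rotation to reduce adaptive algorithms to block Krylov methods is taken from Chewi et al. [3]. We prove the form that we need.

**Lemma 3.2** *Let (H1) and (H2) hold, and let a solver use at most $2j$ products. With probability at least $3/4$, there is an integer $\ell\ge0$ such that*

$$\ell\,\omega(I_1)\ge\log\frac{\gamma(I_1)w_1}{3\|r_1\|},\qquad j\,\omega(I_2)\ge\log\frac{\gamma(I_2)w_2}{2\|r_2\|}+\ell\log\frac{a_2}{4ja_1'}. \tag{3.2}$$

**Proof:** Fix the random numbers of the solver. We may assume that it uses exactly $2j$ products.

We generate $U$ and $V$ gradually. Let $X$ and $Y$ be the subspaces on which $V^T$ and $U^T$, respectively, have been revealed. Initially $X=E_0$ and $Y=E_0+\operatorname{span}\{U\varphi\}$. To answer a request $Jv$, we first reveal $V^Tv$ and add $v$ to $X$. We then reveal $U(\Sigma V^Tv)=Jv$ and add this vector to $Y$. A request $J^Tv$ is answered in the same way, with the roles of $U$ and $V$ exchanged.

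Each evaluation takes place at a vector determined by earlier revelations. By invariance of Haar measure, $U$ and $V$ therefore remain conditionally independent and uniform among the orthogonal matrices consistent with what has been revealed. In particular, $V^Tv$ is a known element of $V^TX$ plus a vector uniformly distributed on a sphere in $(V^TX)^\perp$.

At the $k$th request, we generate this last vector by projecting a new standard Gaussian vector $u_k$ onto $(V^TX)^\perp$ and rescaling. Then

$$V^Tv\in V^TX+\operatorname{span}\{u_k\}.$$

For a request $J^Tv$ we generate $U^Tv$ in the same way. At the end we generate $V^Td$ from one more Gaussian vector $u_{2j+1}$.

For $i\ge1$, let $S_i$ be the span of the $E_i$-components of $u_1,\dots,u_{2j+1}$. The subspace $S=E_0\oplus S_1\oplus\dots\oplus S_{2M}$ contains every $u_k$ and is invariant under $\Sigma$. By induction, after $k$ products,

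$$U^TY\subseteq\operatorname{span}\{\Sigma^l\varphi\mid 0\le l\le k,\ l\text{ even}\}+S,$$

$$V^TX\subseteq\operatorname{span}\{\Sigma^l\varphi\mid 0\le l\le k,\ l\text{ odd}\}+S.$$

Hence $V^Td\in q(\Sigma^2+\mu I)\Sigma\varphi+S$ for some real polynomial $q$ of degree at most $j-1$. Put $p(\lambda)=1+\lambda q(\lambda)$. Since $V^Tr=(\Sigma^2+\mu I)V^Td+\Sigma\varphi$, the $E_i$-component of $V^Tr$ lies in $p(\lambda_i)\sigma_i\varphi_i+S_i$. Its norm is therefore at least

$$|p(\lambda_i)|\,\sigma_i\operatorname{dist}(\varphi_i,S_i).$$

Each $S_i$ is a uniformly random subspace of $E_i$ of dimension $2j+1$. The projection of $\varphi_i$ onto $S_i$ has expected squared norm $(2j+1)\|\varphi_i\|^2/n_0$. By Markov's inequality, $\operatorname{dist}(\varphi_i,S_i)<\|\varphi_i\|/\sqrt2$ has probability at most $1/(8M)$. With probability at least $3/4$ this happens for no $i$, and then (H2) gives

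$$\|r_1\|\ge w_1\|p\|_{I_1}/\sqrt2,\qquad \|r_2\|\ge w_2\|p\|_{I_2}/\sqrt2.$$

Lemma 3.1 now yields (3.2). □

We can now prove the main result.

**Theorem 3.1** *Let Assumption 2.2 hold, and let $\varepsilon\to0$.*

*(a) Let $\delta<2$ and $\ell^*=\lfloor(\tau-1)/(2-\delta)\rfloor$. If $(\tau-1)/(2-\delta)$ is not a positive integer, then*

$$N_R=\Gamma_2\left(\tau-1+\delta+\delta\ell^*+o(1)\right)\Lambda,\qquad N_S=\Gamma_2\left(\tau-1+\delta\ell^*+o(1)\right)\Lambda.$$

*If it is a positive integer, these expressions are upper bounds, and they become lower bounds when $\ell^*$ is replaced by $\ell^*-1$.*

*(b) If $\delta=2$ and $\nu(\varepsilon)\to0$, then both $N_R$ and $N_S$ equal*

$$(\Gamma_1\Gamma_2+o(1))\,\Lambda\log(1/\nu).$$

*The lower bounds hold already for polynomial mappings of degree two with $m=n=O(\Lambda^6)$.*

**Proof:** The upper bounds are Theorem 2.1. Suppose that a solver uses at most $N$ products and succeeds with probability at least $1/2$. We may assume $N=O(\Lambda^2)$. Put $j=\max\{1,\lceil N/2\rceil\}$, so that $N\ge2j-2$. Fix a small $\eta\in(0,1/2)$. Constants may now depend on $\eta$.

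*The mapping.* Let $D$ and $B$ be positive diagonal matrices of order $Mn_0$. The diagonal entries of $D^2$ are the nodes of $[c^2,L^2]$, and those of $B^2$ are the nodes of $[\eta^2K^2,(1-\eta)^2K^2]$. Each node is repeated $n_0$ times. Let $v\in\Re^{Mn_0}$ have equal entries and norm $\eta$. For $s\in\Re$ and $y,z\in\Re^{Mn_0}$, define

$$F(s,y,z)=\left(cs,\ Dy,\ sB\left(z+\tfrac s2v\right)\right). \tag{3.3}$$

The dimension is $1+2Mn_0=O(j^3)=O(\Lambda^6)$.

We check Assumption 2.1 with $x^*=0$. The solution set is $\{s=0,\ y=0\}$, so the error bound holds everywhere. The second derivative of $F$ is the bilinear map

$$\big((s,y,z),(s',y',z')\big)\mapsto\big(0,\ 0,\ B(sz'+s'z+ss'v)\big).$$

Its norm is at most $\|B\|(1+\eta)\le K$. Finally, $F$ is the direct sum of $y\mapsto Dy$ and a mapping of $(s,z)$. On $B(0,b)$, their Jacobians have norms at most $L$ and $c+Kb\le L$, respectively.

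*The subproblem.* At the point $x=(s,sv,-sv)$ with $s>0$, we have

$$\Sigma:=F'(x)=\operatorname{diag}(c,D,sB),\qquad \varphi:=F(x)=\left(cs,\ sDv,\ -\tfrac12s^2Bv\right).$$

Choose $s$ so that $\|\varphi\|=\varepsilon$. For small $\varepsilon$, we have $x\in B(0,b/3)$ and

$$\frac{\varepsilon}{c+2\eta L}\le s\le\frac\varepsilon c. \tag{3.4}$$

Let $E_0$ be the $s$-axis. Let the eigenspaces of $B$ form the first group and those of $D$ the second. For small $\varepsilon$, (H1) and (H2) hold with

$$I_1=[\mu+\eta^2K^2s^2,\ \mu+(1-\eta)^2K^2s^2],\qquad I_2=[\mu+c^2,\ \mu+L^2],$$

$$w_1=\tfrac12\eta^3K^2s^3,\qquad w_2=\eta c^2s.$$

Here $a_1'=O(\mu)$, and $\gamma(I_1)$ and $\gamma(I_2)$ are bounded away from zero.

For all $U$ and $V$, the mapping $x'\mapsto UF(x+V^Tx')$ satisfies Assumption 2.1 at the solution $-Vx$. At $x'=0$ it has value $U\varphi$ and Jacobian $U\Sigma V^T$. Since $1/2+3/4>1$, there is an outcome in which the solver succeeds and (3.2) holds.

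*The count.* Condition (1.3) implies $\|r_1\|,\|r_2\|\le\nu\mu\varepsilon$. Condition (2.1) implies $\|r_1\|\le a_1'\nu\varepsilon$ and $\|r_2\|\le a_2'\nu\varepsilon$. In the notation (2.4), both cases give

$$\|r_1\|\le C\varepsilon^3\theta_1,\qquad \|r_2\|\le C\varepsilon\theta_2.$$

We insert these bounds in (3.2). Using $\omega(I_2)\to2/\Gamma_2$ and $\log(a_2/(4ja_1'))=\delta\Lambda+O(\log\Lambda)$, we get

$$\ell\ge\frac{\log(1/\theta_1)-C}{\omega(I_1)},\qquad N\ge(\Gamma_2-o(1))\left(\log(1/\theta_2)+\ell\delta\Lambda\right)-C. \tag{3.5}$$

If $\delta<2$, then $\omega(I_1)=(2-\delta)\Lambda+O(1)$, so (2.7) holds for the present $I_1$ too. The nonnegative integer $\ell$ is therefore at least $\ell^*$ for small $\varepsilon$, unless $(\tau-1)/(2-\delta)$ is a positive integer. In that case it is at least $\ell^*-1$. This proves (a).

If $\delta=2$, then (3.4) shows that $I_1/\mu$ contains

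$$I_\eta=\left[1+\frac{\eta^2K^2}{c^2},\ 1+\frac{(1-\eta)^2K^2}{(c+2\eta L)^2}\right],$$

which is a nondegenerate interval for small $\eta$. Thus $\omega(I_1)\le\omega(I_\eta)$. Since $\theta_1=\nu\to0$ and $\theta_2\le1$, (3.5) gives

$$\liminf_{\varepsilon\to0}\frac{N}{\Lambda\log(1/\nu)}\ge\frac{2\Gamma_2}{\omega(I_\eta)}.$$

As $\eta\to0$, we have $\omega(I_\eta)\to2/\Gamma_1$. This proves (b). □

**Remark 3.1** Near a solution, the rule (3.4) of [5], with the choice in Remark 3.1 there, reads $\|r\|\le\varepsilon^\tau\|g\|^\delta$. By Lemma 2.1, $c\varepsilon/2\le\|g\|\le L\varepsilon$. So this rule lies between two tests (1.3) in which $\nu$ is a constant multiple of $\varepsilon^{\tau-1}$ for small $\varepsilon$, and Theorem 3.1 applies to it.

## 4 Total Cost

We turn to a whole run $x^{k+1}=x^k+d^k$ in which every $d^k$ satisfies (1.3). Write $\varepsilon_k=\|F(x^k)\|$. We count the products used until an iterate with $\varepsilon_k\le\zeta$ is produced.

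Estimates of the following kind are known [8, 10]. We include the short proof to show that the constants do not depend on the dimension.

**Lemma 4.1** *Let Assumptions 2.1 and 2.2 hold, and put $q=\min\{2,1+\delta\}$. There is a constant $e_1>0$ such that, if $x^0\in B(x^*,e_1)$, then all iterates lie in $B(x^*,b/3)$ and*

$$\varepsilon_{k+1}\le C\varepsilon_k^q\le\varepsilon_k/2.$$

**Proof:** Consider one step from a point of $B(x^*,b/3)$ with small $\varepsilon$. By (2.2),

$$d=-A^{-1}J^T(Jh+w)+A^{-1}r,$$

$$F(x)+Jd=JA^{-1}(\mu h+r)+\mu(JJ^T+\mu I)^{-1}w.$$

We have $\|A^{-1}J^TJ\|\le1$ and $\|A^{-1}J^T\|\le1/(2\sqrt\mu)\le1/(2\varepsilon)$. So the first identity gives $\|d\|\le C\varepsilon$.

By Lemma 2.1, $\|JA^{-1}\|\le\max\{2/c,\ K\varepsilon/(c\mu)\}$. So the second identity gives $\|F(x)+Jd\|\le C\varepsilon(\mu+\varepsilon)$.

Hence $\|F(x+d)\|\le C\varepsilon^q\le\varepsilon/2$. By induction, the total length of the steps is at most $2C\varepsilon_0\le2CLe_1$. This keeps the iterates in $B(x^*,b/3)$ when $e_1$ is small. □

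**Theorem 4.1** *Let Assumptions 2.1 and 2.2 hold, let $x^0$ be sufficiently close to $x^*$, and let the subproblems be solved by the minimum residual method. The total number of products is $O(\log(1/\zeta))$ if $\delta<2$. If $\delta=2$, it is*

$$O\left(\log\frac1\zeta\left(1+\log\frac1{\nu(\zeta)}\right)\right).$$

**Proof:** By Lemma 4.1, we may assume $\varepsilon_{k+1}\le\varepsilon_k^{(1+q)/2}$ for all $k$. The numbers $\log(1/\varepsilon_k)$ then grow at least geometrically, so their sum over all $k$ with $\varepsilon_k>\zeta$ is $O(\log(1/\zeta))$. Now apply Theorem 2.1, noting that $\nu(\varepsilon_k)\ge\nu(\zeta)$ for these $k$. □

A lower bound for whole runs does not follow directly from Theorem 3.1. A run might avoid the hard points, or it might profit from recycled Krylov spaces. The next theorem excludes both possibilities for deterministic algorithms.

By an *implementation* we mean a deterministic algorithm that, at iteration $k$, receives $F(x^k)$, requests products with $F'(x^k)$ or its transpose, and returns $d^k$ satisfying (1.3). It may store and use all earlier answers.

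**Theorem 4.2** *Let Assumption 2.2 hold with $\delta=2$ and $\nu(\varepsilon)\to0$. Fix a sufficiently small $e_0>0$. There is a constant $C$ with the following property. For all sufficiently small $\zeta$ and every implementation, there are a $C^\infty$ mapping $F$ satisfying Assumption 2.1, with $m=n=\lceil\log^7(1/\zeta)\rceil$, and a point $x^0$ with $\|x^0-x^*\|=e_0$, for which the total number of products is at least*

$$\frac1C\,\log\frac1\zeta\,\log\frac1{\nu(\zeta^{1/5})}.$$

**Proof:** Put $W=\log(1/\zeta)\log(1/\nu(\zeta^{1/5}))$. Then $W\to\infty$ and $W=O(\log^2(1/\zeta))$. Take $x^*=0$ and fix $x^0\in\Re^n$ of norm $e_0$. Suppose that, for some integer $j$ with $1\le j\le W$, the implementation uses at most $2j$ products on every $C^\infty$ mapping satisfying Assumption 2.1. It suffices to prove $j\ge W/C$.

*A reference run.* Put $c'=(2c+L)/3$ and $L'=(c+2L)/3$. Run the implementation on $F_0(x)=c'x$, and let $\varepsilon_l=c'\|x^l\|$. Then

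$$x^{l+1}=\frac{\mu_lx^l+r^l}{c'^2+\mu_l},\qquad \mu_l=\varepsilon_l^2,\qquad \|r^l\|\le c'\nu(\varepsilon_l)\,\mu_l\|x^l\|.$$

Since $\nu(\varepsilon)\to0$, a small $e_0$ ensures $\varepsilon_l^4\le\varepsilon_{l+1}\le\varepsilon_l/4$ for all $l$. Let $k$ be the last index with $\varepsilon_k>\zeta$. Then

$$k=O(\log(1/\zeta)),\qquad \zeta<\varepsilon_k\le\zeta^{1/4}.$$

The points $x^0,\dots,x^k$ and all vectors submitted before iteration $k$ span a space of dimension at most $k+1+2j$. Also, $2Mn_0=O(\log^6(1/\zeta))$. So we can choose a decomposition of $\Re^n$ as in Section 3 such that $E_0$ contains all these vectors.

*A hidden subproblem.* Let $\eta>0$ be a small constant, and put $\sigma_0=c'$. Let the numbers $\sigma_i^2$ be the nodes of $[\eta^2\varepsilon_k^2,4\eta^2\varepsilon_k^2]$ in the first group and the nodes of $[c'^2,L'^2]$ in the second. Write $\Sigma=\Sigma_0+\Sigma_1$, where $\Sigma_1$ is the part acting on the first group.

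Choose $\psi\perp E_0$ with a component of norm $\eta\varepsilon_k^2/\sqrt M$ in each $E_i$, $i\ge1$. Put $\varphi=c'x^k+\psi$ and $\rho=\|x^k\|/2$.

Let $\chi(x)=\chi_0(\|x\|^2)$, where $\chi_0$ is a fixed smooth function equal to $1$ near $0$ and to $0$ on $[1,\infty)$. The first two derivatives of $\chi$ are bounded independently of $n$. For orthogonal $U$ and $V$ fixing $E_0$ pointwise, define

$$F(x)=U\Sigma_0V^Tx+H(x),\qquad H(x)=\chi\!\left(\frac{x-x^k}{\rho}\right)U\left(\psi+\Sigma_1V^T(x-x^k)\right).$$

Since $\|\psi\|=\sqrt2\,\eta\varepsilon_k^2$, $\|\Sigma_1\|\le2\eta\varepsilon_k$ and $\rho=\varepsilon_k/(2c')$, we have

$$\|H\|\le C_1\eta\varepsilon_k^2,\qquad \|H'\|\le C_1\eta\varepsilon_k,\qquad \|H''\|\le C_1\eta$$

everywhere, with $C_1$ depending only on $c'$ and $\chi_0$. Fix $\eta\le K/C_1$. Then $F'$ is Lipschitz continuous with constant $K$, and $\|F'\|\le L'+C_1\eta\varepsilon_k\le L$ for small $\zeta$.

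Let $Z$ be the kernel of $\Sigma_0V^T$. It is orthogonal to $x^k$, so $\operatorname{dist}(x,Z)\ge\rho$ on the support of $H$. For small $\zeta$ and every $x$, it follows that

$$\|F(x)\|\ge c'\operatorname{dist}(x,Z)-\|H(x)\|\ge c\operatorname{dist}(x,Z).$$

Moreover, $F$ vanishes on $Z$. Thus $X^*=Z$, and Assumption 2.1 holds.

*The cost of iteration $k$.* For $l<k$ we have $\|x^l\|\ge4\|x^k\|$, so $x^l$ lies outside the support of $H$. The matrix $U\Sigma_0V^T$ and its transpose both act on $E_0$ as $c'I$. Hence the run on $F$ coincides with the reference run until it arrives at $x^k$. In particular, the stored information does not depend on $U$ or $V$. At $x^k$,

$$F(x^k)=U\varphi,\qquad F'(x^k)=U\Sigma V^T.$$

Put $\varepsilon=\|\varphi\|=(1+o(1))\varepsilon_k$ and $\mu=\varepsilon^2$. Then $\zeta<\varepsilon\le\zeta^{1/5}$ for small $\zeta$. So the implementation must solve this subproblem within $2j$ products, for every $U$ and $V$.

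Conditions (H1) and (H2) hold with $w_1=\eta^2\varepsilon_k^3$ and $w_2=c'\eta\varepsilon_k^2$. Both $\omega(I_1)$ and $\omega(I_2)$ tend to positive finite limits as $\zeta\to0$. Since $\|r\|\le\nu(\varepsilon)\varepsilon^3$, Lemma 3.2 gives an integer $\ell$ with

$$\ell\,\omega(I_1)\ge\log\frac1{\nu(\varepsilon)}-C,\qquad j\,\omega(I_2)\ge(2-o(1))\,\ell\log\frac1\varepsilon.$$

Using $\varepsilon\le\zeta^{1/5}$ and $\nu(\varepsilon)\le\nu(\zeta^{1/5})\to0$, we conclude that $j\ge W/C$. □

Theorems 4.1 and 4.2 together give the following statement.

**Corollary 4.1** *Let Assumption 2.2 hold with $\delta=2$. Consider the least worst-case total cost of an implementation, over all dimensions, all $F$ satisfying Assumption 2.1, and all $x^0$ in a fixed, sufficiently small ball around $x^*$. This cost is $O(\log(1/\zeta))$ if and only if $\nu$ is bounded away from zero. If $\tau>1$, it has exact order $\log^2(1/\zeta)$.*

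**Remark 4.1** By Lemma 4.1, Algorithm 3.1 of [5] accepts every unit step when it starts close to $x^*$ and its residuals satisfy (1.3). So Theorem 4.2 applies to that algorithm with the CGM as well. The case $\delta=\tau=2$ is the setting of Theorems 2.2 and 3.2 in [5].

## 5 Concluding Remarks

A local error bound can replace nonsingularity without changing the outer convergence rate of the ILMM, but the inner cost can change. For $\delta=2$, the requirement $\nu\to0$ of [5] is exactly the point at which an $O(\log(1/\zeta))$ work bound becomes impossible. Theorem 3.1 shows that the extra cost of a step remains if the residual test is replaced by the weaker condition (2.1).

In [5], exponents $\delta<2$ are suggested for reasons of numerical stability. Our results give a separate reason, which is valid in exact arithmetic. Among the choices $1\le\delta\le2$ and $\tau\ge1$, for which Lemma 4.1 gives quadratic convergence, the subproblem is asymptotically cheapest at $\delta=\tau=1$. It then costs $(\Gamma_2+o(1))\log(1/\varepsilon)$ products.

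The lower bounds require the dimension to grow with the accuracy, since $n$ products determine the whole Jacobian. They do not cover factorizations or preconditioners built from the entries of the Jacobian. We have not determined the leading constant at the jumps of (1.4), or whether Theorem 4.2 extends to randomized implementations with memory.

## References

[1] O. Axelsson and G. Lindskog, On the rate of convergence of the preconditioned conjugate gradient method, *Numerische Mathematik* 48 (1986) 499-523.

[2] R. Behling and A. Iusem, The effect of calmness on the solution set of systems of nonlinear equations, *Mathematical Programming* 137 (2013) 155-165.

[3] S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan, Query lower bounds for log-concave sampling, *Journal of the ACM* 71 (2024).

[4] J. Cullum and A. Greenbaum, Relations between Galerkin and norm-minimizing iterative methods for solving linear systems, *SIAM Journal on Matrix Analysis and Applications* 17 (1996) 223-247.

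[5] H. Dan, *Convergence Properties of the Inexact Levenberg-Marquardt Method under Local Error Bound Conditions*, thesis, Graduate School of Informatics, Kyoto University (February 2001).

[6] H. Dan, N. Yamashita and M. Fukushima, Convergence properties of the inexact Levenberg-Marquardt method under local error bound conditions, *Optimization Methods and Software* 17 (2002) 605-626.

[7] M. Dereziński, E. N. Epperly and R. A. Meyer, The matrix-vector complexity of $Ax=b$, preprint (2026).

[8] J. Fan and J. Pan, On the convergence rate of the inexact Levenberg-Marquardt method, *Journal of Industrial and Management Optimization* 7 (2011) 199-210.

[9] J. Fan and Y. Yuan, On the quadratic convergence of the Levenberg-Marquardt method without nonsingularity assumption, *Computing* 74 (2005) 23-39.

[10] A. Fischer, P. K. Shukla and M. Wang, On the inexactness level of robust Levenberg-Marquardt methods, *Optimization* 59 (2010) 273-287.

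[11] J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant and H. Yuan, Big-step-little-step: Efficient gradient methods for objectives with multiple scales, in: *Proceedings of the 35th Conference on Learning Theory* (2022).

[12] A. S. Nemirovsky, Information-based complexity of linear operator equations, *Journal of Complexity* 8 (1992) 153-175.

[13] C. C. Paige and M. A. Saunders, Solution of sparse indefinite systems of linear equations, *SIAM Journal on Numerical Analysis* 12 (1975) 617-629.

[14] Q. Rebjock and N. Boumal, Fast convergence of trust-regions to non-isolated minima via analysis of CG on indefinite matrices, arXiv:2311.07404 (2023).

[15] B. Symoens, M. Rahimi and M. Ahookhosh, Inexact Levenberg-Marquardt methods under Hölder metric subregularity, arXiv:2507.16461 (2025).

[16] N. Yamashita and M. Fukushima, On the rate of convergence of the Levenberg-Marquardt method, *Computing Supplementum* 15 (2001) 239-249.

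[17] N. Yudin and A. Gasnikov, Optimal Gauss-Newton methods: Lower complexity bounds and matching algorithms for nonlinear systems, arXiv:2612.00355 (2026).
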